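# When is it no longer possible to estimate a compound Poisson process from its highs and lows?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A centered compound Poisson process with a jump density and finite variance is observed over $[0,T]$ through its increment, maximum and minimum on consecutive windows of length $\Delta\to\infty$. From the increments alone, nonparametric estimation is known to fail as soon as $\Delta$ is a power of $T$. We show that with the extremes, the intensity and the jump distribution function can be consistently estimated if and only if $\Delta=o(T^{2/3})$. For Lévy densities bounded by a decaying exponential, with intensity bounded below, we also describe the other regimes. The data are asymptotically equivalent to their Brownian counterpart if and only if $T\Delta^{-3/2}\to0$. At the critical scale and for fixed variance, the limit experiment consists of two Poisson processes driven by the ladder renewal measures. Finally, for compactly supported $s$-Hölder Lévy densities and $\Delta=o(T^{2/3})$, the minimax squared $L_2$ risk is of order $(T\Delta^{-3/2})^{-2s/(2s+1)}$.

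**AMS subject classifications:** 62B15, 62G05, 62M05, 60G51.

**Keywords:** Compound Poisson process, Macroscopic sampling, High and low prices, Wiener–Hopf factorization.

## 1 Introduction

### 1.1 Motivation and statistical setting

A price that moves by many small jumps looks Brownian when it is recorded once a day. Duval [4] measures the statistical cost of this fact. She observes a centered compound Poisson process on $[0,T]$ at a step $\Delta\to\infty$, and shows that nonparametric estimation is impossible whenever $\Delta$ grows like a power of $T$. The positive result of Duval and Kappus [5] covers, for unit intensity, steps below $\frac14\log T$.

Daily records usually contain the high and the low as well as the closing price. Donsker's theorem suggests that this changes little, since the whole path over a window is asymptotically Brownian. Accordingly, highs and lows are classically used to improve variance estimates (Parkinson [16], Garman and Klass [7]), and discreteness is treated as a bias to be corrected (Rogers and Satchell [17]). We ask the following questions.

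**i)** Do highs and lows allow one to recover the jumps when the increments do not, and up to which scale?

**ii)** When are they statistically equivalent to the highs and lows of a Brownian motion?

Let $X$ be a compound Poisson process with intensity $\lambda>0$, jump density $f$ and Lévy density $\nu=\lambda f$. Denote by $\mathcal P$ the class of $\nu$ such that
$$\int x\,\nu(x)dx=0,\qquad \sigma^2:=\int x^2\nu(x)dx<\infty .$$
The *candle* of $X$ on $[0,\Delta]$ is the triple
$$H=\sup_{t\le\Delta}X_t,\qquad L=-\inf_{t\le\Delta}X_t,\qquad Y=X_\Delta .$$
Its law is $P_{\nu,\Delta}$. The candle of a Brownian motion with variance $\sigma^2$ has law $B_{\sigma,\Delta}$. We observe the candles $(H_i,L_i,Y_i)$ of $n=\lfloor T/\Delta\rfloor$ consecutive windows, each measured from its opening value. They are independent with law $P_{\nu,\Delta}$.

Throughout we work in the macroscopic regime of [4]: $\Delta=\Delta_T\to\infty$ and $n\to\infty$ as $T\to\infty$. We set
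$$N=n/\sqrt\Delta\sim T\Delta^{-3/2}.$$

### 1.2 Main results

The number $N$ acts as the sample size. There are three regimes.

- If $N\to\infty$, the intensity and the jump distribution function can be consistently estimated for every $\nu\in\mathcal P$ (Theorem 1). Over compactly supported $s$-Hölder Lévy densities, the minimax squared $L_2$ risk is of order $N^{-2s/(2s+1)}$ (Theorem 3).
- If $N$ has a finite positive limit, consistent estimation is impossible (Theorem 1), but some information survives. For exponentially bounded Lévy densities with a given variance, the limit is a Poisson experiment (Theorem 2).
- If $N\to0$, and only then, the candles are asymptotically equivalent to Brownian candles. This holds uniformly over exponentially bounded Lévy densities with intensity bounded below (Theorem 2).

The reason is that a fraction of order $\Delta^{-1/2}$ of the highs lie within a few jumps of the opening value. These rare highs reveal one Wiener–Hopf factor of $f$, and the corresponding lows reveal the other. Most of the work goes into proving that the rest of the data cannot do better. This requires a local limit theorem for the whole candle (Lemma 2).

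The fluctuation identities we use are classical (Feller [6], Spitzer [18]). For one-boundary local theorems and expansions, see Borovkov [2], Grama and Xiao [10] and Tarasov [19]. Nagaev [15] gives the Berry–Esseen rate for boundary crossing probabilities. Our treatment of two boundaries follows the factorization method of Kemperman [11], Baxter [1] and Lotov [14]. Here we need an estimate of the joint density that is valid up to the boundary and stable under complex perturbations of $\nu$, so we give a full proof. Ladder heights have also been estimated from a continuous record, for control purposes, by Christensen, Strauch and Trottner [3].

Section 2 treats an example. Section 3 states the general results and Section 4 discusses them. Proofs are in Section 5 and the Appendix.

## 2 Information recovery: A parametric example

Take Laplace jumps, $f(x)=\frac\beta2e^{-\beta|x|}$. The Brownian limit depends only on $\sigma^2=2\lambda/\beta^2$. By Theorem 3 of [4], the increments do not determine $\lambda$ when $\Delta=T^\alpha$ with $\alpha>1/2$.

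We count the candles that open or close at one of their extremes. Set
$$\widehat p=\frac1{4n}\sum_{i=1}^n\big(\mathbf 1_{H_i=0}+\mathbf 1_{L_i=0}+\mathbf 1_{H_i=Y_i}+\mathbf 1_{L_i=-Y_i}\big),\qquad G(t)=\frac2\pi\int_0^{\pi/2}e^{-t\sin^2u}\,du,$$
and $\widehat\lambda=G^{-1}(\widehat p)/\Delta$ when $\widehat p>0$.

**Proposition 1.** *Let $f$ be any symmetric density and suppose $N\to\infty$. Then*
$$\sqrt N\,(\widehat\lambda-\lambda)\xrightarrow{d}\mathcal N\big(0,\sqrt\pi\,\lambda^{5/2}\big).$$

The increments estimate $\sigma^2$ at rate $\sqrt n$. Both parameters of the Laplace model are therefore recovered for every $\alpha<2/3$.

## 3 Identifiability from highs and lows

### 3.1 The threshold

For $M\ge1$ define
$$\mathcal E_M=\big\{\nu\in\mathcal P:\ \nu(x)\le Me^{-|x|/M}\text{ for all }x,\ \ \lambda\ge1/M\big\}.$$
Let $F_\nu$ be the distribution function of the jumps.

**Theorem 1.**

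1. *If $N\to\infty$, there are estimators $\widehat\lambda$ and $\widehat F$, based on the highs and lows only, such that for every $\nu\in\mathcal P$,*
$$|\widehat\lambda-\lambda|+\sup_x|\widehat F(x)-F_\nu(x)|\to0\quad\text{in probability.}$$
2. *Let $\nu_1,\nu_2\in\mathcal E_M$ have the same variance. For large $T$, the two error probabilities of any test between them, based on the full candles, add up to at least $e^{-CN}$. The constant $C$ depends only on $M$.*

Part 2 applies to
$$\nu_1(x)=\tfrac12e^{-|x|},\qquad \nu_2(x)=4e^{-2|x|}.\tag{1}$$
These belong to $\mathcal E_4$, have variance $2$, and differ in both intensity and jump law. Hence each of $\lambda$ and $F_\nu$ is consistently estimable over $\mathcal P$ if and only if $\Delta=o(T^{2/3})$.

### 3.2 An asymptotic equivalence result

#### 3.2.1 Building up the experiments

Let $(S_j)$ be the random walk with step density $f$. Let $h_+$ and $h_-$ be the laws of the first strictly positive values of $(S_j)$ and $(-S_j)$, and let $\mu_\pm$ be their means. We write $\star$ for convolution, $\delta$ for the unit mass at $0$, and $\check h$ for the reflection of $h$. The normalized renewal measures are
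$$V_\pm=\mu_\pm U_\pm,\qquad U_\pm=\sum_{j\ge0}h_\pm^{\star j}.$$
For $\nu\in\mathcal P$ the means are finite, and ([6], XII.3 and XVIII.5)
$$f=h_++\check h_--h_+\star\check h_-,\qquad \mu_+\mu_-=\frac{\sigma^2}{2\lambda}.\tag{2}$$
Put $\kappa=\sigma^{-1}\sqrt{2/\pi}$ and consider the experiments
$$\mathcal X^\Delta=\{P_{\nu,\Delta}^{\otimes n}:\nu\in\mathcal E_M\},\qquad \mathcal W^\Delta=\{B_{\sigma(\nu),\Delta}^{\otimes n}:\nu\in\mathcal E_M\}.$$
The norm $\|\cdot\|_{TV}$ is the total mass of the variation of a measure.

#### 3.2.2 Statement of the result

**Theorem 2.** *Let $M\ge4$.*

1. *There is $C$ such that for all $\Delta\ge1$,*
$$\sup_{\nu\in\mathcal E_M}\|P_{\nu,\Delta}-B_{\sigma(\nu),\Delta}\|_{TV}\le C\Delta^{-1/2}.\tag{3}$$
2. *The experiments $\mathcal X^\Delta$ and $\mathcal W^\Delta$ are asymptotically equivalent if and only if $N\to0$.*
3. *Suppose $N\to\tau\in(0,\infty)$, and restrict $\nu$ to a finite subset of $\mathcal E_M$ on which $\sigma$ is constant. Then $\mathcal X^\Delta$ converges in Le Cam distance to the observation of two independent Poisson point processes on $[0,\infty)$, with mean measures $2\tau\kappa V_+$ and $2\tau\kappa V_-$.*

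#### 3.2.3 Interpretation

Theorem 3 of [4] gives Gaussian equivalence of the increments when $T\Delta^{-3/2}=o((\log n)^{-1/4})$. On $\mathcal E_M$, part 2 removes the logarithm and extends the equivalence to whole candles, for which the condition is also necessary.

In part 3, the first process collects the values of $H_i$ and $L_i+Y_i$ that remain of order one. The second collects those of $L_i$ and $H_i-Y_i$. The atoms of $V_\pm$ at zero correspond to the counts of Section 2.

### 3.3 Minimax rates

For $s>0$, let $\mathcal S(s,M)$ be the set of $\nu\in\mathcal P$ supported in $[-1,1]$, with $\lambda\ge1/M$ and Hölder norm $\|\nu\|_{C^s(\mathbb R)}\le M$.

**Theorem 3.** *Let $s>0$, let $M$ be large enough depending on $s$, and suppose $N\to\infty$. There are $c,C>0$, depending only on $s$ and $M$, such that for large $T$,*
$$cN^{-\frac{2s}{2s+1}}\le\inf_{\widehat\nu}\sup_{\nu\in\mathcal S(s,M)}\mathbb E_\nu\|\widehat\nu-\nu\|_2^2\le CN^{-\frac{2s}{2s+1}}.$$
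*The infimum is over all estimators based on the candles. The upper bound is attained using highs and lows only.*

For $\Delta=T^\alpha$ with $0<\alpha<2/3$, the risk is of order $T^{-(2-3\alpha)s/(2s+1)}$.

## 4 Discussion

**The cost of aggregation.** The rate in Theorem 3 is that of density estimation from $N$ directly observed jumps. In this sense a candle is worth $\Delta^{-1/2}$ jumps, although about $\lambda\Delta$ occur in its window. The exponent of direct estimation is preserved, with no logarithmic loss, however slowly $\Delta$ grows.

**On the assumptions.** Centering cannot simply be dropped: for an increasing process, $H=Y$ and $L=0$. Theorem 2 is proved only under exponential tails. The estimator of Theorem 3 uses $s$ and $M$, and we do not address adaptation. All results assume that the extremes are recorded without noise.

## 5 Proof

The letters $c,C$ denote positive constants that may change from line to line. In statements about a class, they depend only on that class.

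### 5.1 Proof of Proposition 1

By Sparre Andersen's theorem ([6], XII.7), a walk with a symmetric step density stays nonpositive for $j$ steps with probability
$$b_j=\binom{2j}j4^{-j}=\frac2\pi\int_0^{\pi/2}\cos^{2j}u\,du .$$
Averaging over the number of jumps gives $\mathbb P(H=0)=p:=G(\lambda\Delta)$. By symmetry and time reversal, the other three events in $\widehat p$ have the same probability. Laplace's method gives $G(t)\sim(\pi t)^{-1/2}$ and $tG'(t)/G(t)\to-1/2$.

The events $\{H=0,L=-Y\}$ and $\{L=0,H=Y\}$ have probability at most $G(\lambda\Delta/2)^2$, by independence of the two halves of the window. The other pairwise intersections force $Y=0$, which has probability $e^{-\lambda\Delta}$. So the sum of the four indicators has variance $4p(1+o(1))$.

Since $np\sim N/\sqrt{\pi\lambda}\to\infty$, Lindeberg's theorem gives $\sqrt{4np}\,(\widehat p/p-1)\to\mathcal N(0,1)$. Finally, the mean value theorem gives $\log(\widehat\lambda/\lambda)=-(2+o_{\mathbb P}(1))\log(\widehat p/p)$. The result follows. □

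### 5.2 Proof of Theorem 1

#### Preliminary

The next lemma is classical for random walks (see Kozlov [12]).

**Lemma 1.** *Let $\nu\in\mathcal P$ and $x\ge0$. Then $\sqrt\Delta\,\mathbb P(H\le x)\to\kappa V_+[0,x]$, and $\sqrt\Delta\,\mathbb P(H\le x)\le C_\nu(1+x)$ for $\Delta\ge1$. The same holds for $L$ and $V_-$.*

*Proof.* Let $\tau_+$ be the first time $X$ is positive, and let $h_q(dx)=\mathbb E[e^{-q\tau_+};X_{\tau_+}\in dx]$. The strong Markov property gives
$$q\int_0^\infty e^{-qt}\,\mathbb P\Big(\sup_{[0,t]}X\le x\Big)dt=(1-\mathbb Ee^{-q\tau_+})\sum_{j\ge0}h_q^{\star j}[0,x].$$
As $q\downarrow0$, the sum increases to $U_+[0,x]\le C_\nu(1+x)$. Moreover $1-\mathbb Ee^{-q\tau_+}\sim\mu_+\sqrt{2q}/\sigma$ by Spitzer's theorem ([6], XII.7 and XVIII.5). The probability under the integral is monotone in $t$. Karamata's Tauberian theorem therefore gives the limit, and the choice $q=1/\Delta$ gives the bound. □

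#### Completion of the proof of Theorem 1

Let $\widehat G_+(x)=\sqrt\Delta\,n^{-1}\#\{i:H_i\le x\}$, and define $\widehat G_-$ from the lows. Their variances are at most $C_\nu(1+x)/N$. By Lemma 1 and dominated convergence, $\widehat G_\pm$ converges in probability to $\kappa V_\pm[0,\cdot]$, both at $0$ and in $L_1(e^{-x}dx)$. By (2),
$$\widehat\lambda=\frac1{\pi\,\widehat G_+(0)\,\widehat G_-(0)}$$
is consistent.

Choose a probability $\widehat h_\pm$ on $(0,\infty)$ whose renewal function minimizes, up to $1/N$, the $L_1(e^{-x}dx)$ distance to $\widehat G_\pm/\widehat G_\pm(0)$. By separability the choice can be made measurably. These renewal functions converge in probability to $U_\pm[0,\cdot]$ in that norm. For a probability $h$ with renewal function $U$,
$$\int_0^\infty e^{-zx}U(x)dx=\frac1{z\big(1-\int e^{-zx}h(dx)\big)}.$$
So the Laplace transforms of $\widehat h_\pm$ converge for $z\ge1$, and $\widehat h_\pm\to h_\pm$ weakly in probability.

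Define $\widehat F$ by substituting $\widehat h_\pm$ in (2). Each of the three terms converges weakly to a continuous law, so its distribution function converges uniformly. This proves part 1.

For part 2 we use (3), which is proved below for every $M\ge1$. It gives $\int dP_{\nu_1,\Delta}\wedge dP_{\nu_2,\Delta}\ge1-C\Delta^{-1/2}$. The sum of the error probabilities is thus at least $(1-C\Delta^{-1/2})^n\ge e^{-2CN}$ for large $T$. □

### 5.3 Proof of Theorem 2

#### Preliminary

For Theorem 3 we also need complex Lévy densities. An *$\varepsilon$-perturbation* of $\mathcal E_M$ is a function $\nu=\nu_0+\chi$, where $\nu_0\in\mathcal E_M$ and $\chi$ is complex valued with
$$|\chi(x)|\le\varepsilon e^{-|x|/M},\qquad\int x^i\chi(x)dx=0\quad(i=0,1,2).$$
It has the same $\lambda$ and $\sigma$ as $\nu_0$. We define $P_{\nu,\Delta}$ as the image of $e^{-\lambda\Delta}\sum_j\Delta^j\nu^{\otimes j}/j!$ under the map that sends a sequence of jumps to its candle.

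We use the coordinates
$$(R,x,y)=(H+L,\ L,\ H-Y),\qquad 0\le x,y\le R .$$
A nonconstant path is *rising* if its minimum precedes its maximum, and *falling* otherwise. Let $\omega=\delta+dx$ on $[0,\infty)$. We show in the Appendix that rising paths contribute a density $p^\uparrow_\Delta(R,x,y)$ with respect to $dR\,\omega(dx)\omega(dy)$. By reflection, falling paths contribute a density $p_\Delta^\downarrow$ for the variables $(R,R-x,R-y)$.

Let $\rho=\sqrt{2q}/\sigma$ with $\operatorname{Re}\rho\ge0$, and define $g_t$ by
$$\int_0^\infty e^{-qt}g_t(R,x,y)\,dt=\frac{2\rho}{\sigma^2}\,\frac{\sinh\rho(R-x)\,\sinh\rho(R-y)}{\sinh^3\rho R}.\tag{4}$$
The Green function of Brownian motion killed outside $(-l,h)$, from $0$ to $z$, is
$$\frac{2\sinh\rho(l+z\wedge0)\,\sinh\rho(h-z\vee0)}{\sigma^2\rho\sinh\rho(l+h)}.$$
Differentiating in $l$ and $h$ shows that $B_{\sigma,\Delta}$ has density
$$\bar g_\Delta(R,x,y)=g_\Delta(R,x,y)+g_\Delta(R,R-x,R-y).$$
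Finally, put $\Xi_\Delta(R)=R^{-4}e^{-\sigma^2\Delta/(2R^2)}$. Then
$$\int_0^\infty R^2\,\Xi_\Delta(R)\,dR\le C\Delta^{-1/2},\qquad\int_0^\infty R\,\Xi_\Delta(R)\,dR\le C\Delta^{-1}.\tag{5}$$

**Lemma 2.** *Let $M\ge1$. There are $\varepsilon,\theta,c,C>0$ and $R_0\ge1$ with the following property. For every $\varepsilon$-perturbation $\nu$ of $\mathcal E_M$, there are functions $v_\pm$ on $[0,\infty)$ with $|v_\pm(x)-1|\le Ce^{-\theta x}$ such that, for all $\Delta\ge1$:*

1. *$g_\Delta$ is continuous on $\{R>0,\ 0\le x,y\le R\}$, and $|g_\Delta|\le CR\,\Xi_\Delta(R)$.*
2. *For $R\ge R_0$ and $\omega^{\otimes2}$-almost all $(x,y)\in[0,R]^2$,*
$$|p^\uparrow_\Delta(R,x,y)-v_-(x)v_-(y)g_\Delta(R,x,y)|\le C\,\Xi_\Delta(R).$$
*The same holds for $p^\downarrow_\Delta$ with $v_+$.*
3. *The restriction of $P_{\nu,\Delta}$ to $\{R\le R_0\}$ has norm at most $Ce^{-c\Delta}$.*

*If $\nu\in\mathcal E_M$, then $v_\pm=dV_\pm/d\omega$.*

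The proof is in the Appendix.

#### Proof of parts 1 and 2

The measures $v_\pm\,d\omega-dx$ have bounded norm. Integrating Lemma 2 over $x,y\in[0,R]$ and using (5), we obtain, for every $\varepsilon$-perturbation,
$$\|P_{\nu,\Delta}-B_{\sigma,\Delta}\|_{TV}\le Ce^{-c\Delta}+C\int_{R_0}^\infty R^2\,\Xi_\Delta(R)\,dR\le C\Delta^{-1/2}.\tag{6}$$
This contains (3). The product laws are then uniformly within $CN$ of each other, which gives equivalence when $N\to0$.

Otherwise, take a subsequence along which $N\to\tau\in(0,\infty]$, and consider the pair (1). The two Brownian laws coincide. The number of candles with $H_i=0$ is binomial, with mean equivalent to $N/\sqrt\pi$ under $\nu_1$ and to $N/(2\sqrt\pi)$ under $\nu_2$. Its two laws stay apart in total variation. No Markov kernel applied to $\mathcal W^\Delta$ can approximate both.

#### Proof of part 3

Take parameters $\nu_1,\dots,\nu_d$ in the finite set, and positive weights $\alpha_j$ with sum $1$. For $p\in[0,\infty)^d$ put
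$$\Psi(p)=\sum_j\alpha_jp_j-\prod_jp_j^{\alpha_j}.$$
Experiments with a finite parameter set converge in Le Cam distance if and only if all their Hellinger transforms $\int\prod_j(dP_j)^{\alpha_j}$ converge [13].

Let $p_j$ be the density of one candle under $\nu_j$, with respect to $dR$ times two copies of $\delta_0+dx+\delta_R$, completed by a unit mass at the origin. The Hellinger transform of $\mathcal X^\Delta$ is $(1-\int\Psi(p))^n$. That of the Poisson experiment is $\exp(-2\tau\kappa\sum_\pm\int\Psi(v_\pm)d\omega)$, where $v_\pm$ is now the vector $(v_{\pm,j})_j$. It suffices to prove
$$\sqrt\Delta\int\Psi(p)\to2\kappa\sum_\pm\int\Psi(v_\pm)\,d\omega.\tag{7}$$

Fix $A>0$ and note that $0\le\Psi(p)\le\sum_jp_j$. By Lemma 2, the region $R\le R_0\vee2A$ contributes an exponentially small amount. For larger $R$, split the square $[0,R]^2$ into an interior, four corners and four sides, the corners and sides having width $A$.

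*The interior.* If $\max_j|p_j-g|\le t$, then $\Psi(p)\le C\min(t,t^2/g)$. This follows from Taylor's formula when $t\le g/2$, and from $\Psi\le\max p_j-\min p_j$ otherwise. The function $t\mapsto\min(t,t^2/g)$ is increasing and $2$-Lipschitz. With $\underline x=x\wedge(R-x)$, Lemma 2 therefore gives
$$\Psi(p)\le C\min\big(\Xi_\Delta,\Xi_\Delta^2/\bar g_\Delta\big)+CR\,\Xi_\Delta\,\big(e^{-\theta\underline x}+e^{-\theta\underline y}\big).$$
The second term integrates to at most $Ce^{-\theta A}\Delta^{-1/2}$. By Brownian scaling, the first integrates to at most
$$C\Delta^{-1/2}\int\min\big(\Xi_1,\Delta^{-1/2}\,\Xi_1^2/\bar g_1\big)\,dR\,dx\,dy .$$
This is $o(\Delta^{-1/2})$ by dominated convergence. Indeed $\bar g_1$, given by the usual reflection series, is a nonzero real analytic density on $\{0<x,y<R\}$, so it is positive almost everywhere.

*The corners.* Their probability is $O(\Delta^{-1})$, by Lemma 2 and (5).

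*The sides.* Consider $x\le A<y<R-A$, and substitute $R=r\sqrt\Delta$, $y=y'\sqrt\Delta$. By (4), $g_1(r,r,\cdot)=0$, so falling paths do not contribute in the limit. Lemma 2 gives
$$\Delta^{3/2}p_j\to g_1(r,0,y')\,v_{-,j}(x),$$
with the integrable majorant $Cr\,\Xi_1(r)$. Applying this limit to $\mathbb P(L=0)$ and comparing with Lemma 1 shows that $\iint g_1(r,0,y')\,dy'dr=\kappa$. Since $\Psi$ is continuous and homogeneous of degree one, this side contributes
$$\Delta^{-1/2}\Big(\kappa\int_{[0,A]}\Psi(v_-)\,d\omega+o(1)\Big).$$
The side $y\le A$ contributes the same amount. The other two give the same expression with $v_+$. Letting $A\to\infty$ proves (7). □

### 5.4 Proof of Theorem 3

#### Preliminary

Write $\mathcal S=\mathcal S(s,M)$ with $M\ge1$. This is a convex subset of $\mathcal E_{3M}$. Let $\mathcal B$ be the space of measures $c\delta+g(x)dx$ on $[0,1]$, with norm $|c|+\|g\|_2$. It is a Banach algebra for convolution restricted to $[0,1]$. Define
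$$\Phi_\Delta(\nu)=\sqrt\Delta\,\big(\mathbb P_\nu(H\in\cdot)|_{[0,1]},\ \mathbb P_\nu(L\in\cdot)|_{[0,1]}\big)\in\mathcal B^2.$$
Replacing $\Phi_\Delta$ by its limit could create too large a bias when $\Delta$ grows slowly. We invert $\Phi_\Delta$ itself, using the following lemma, proved in the Appendix.

**Lemma 3.** *There are $C$ and $\Delta_0$ such that $\|\nu-\nu'\|_2\le C\|\Phi_\Delta(\nu)-\Phi_\Delta(\nu')\|$ for all $\nu,\nu'\in\mathcal S$ and $\Delta\ge\Delta_0$.*

#### The upper bound

Condition on the first jump. On $(0,1]$, the density of $H$ equals $\nu\star\Pi$, where
$$\Pi=\int_0^\Delta e^{-\lambda(\Delta-t)}\,\mathbb P\Big(\sup_{[0,t]}X\in\cdot\Big)\Big|_{[0,2]}dt .$$
By (3), $\mathbb P(\sup_{[0,t]}X\le2)\le C(1+t)^{-1/2}$, so $\Pi$ has mass at most $C\Delta^{-1/2}$. The same holds for $L$. Hence the two densities in $\Phi_\Delta(\nu)$ have uniformly bounded $s$-Hölder norm on $(0,1]$.

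Multiply the empirical measures of the highs and of the lows by $\sqrt\Delta$. Keep their atoms at $0$. On $(0,1]$, take the usual projection estimators on piecewise polynomials of degree $\lfloor s\rfloor$ over $J$ equal cells. Each orthonormal coefficient, and each atom, has variance at most $C\sqrt\Delta/n=C/N$. The resulting estimator $\widehat\Phi$ satisfies
$$\mathbb E_\nu\|\widehat\Phi-\Phi_\Delta(\nu)\|^2\le C(J^{-2s}+J/N).$$
Let $\widehat\nu\in\mathcal S$ minimize $\|\widehat\Phi-\Phi_\Delta(\cdot)\|$ up to $1/N$. Lemma 3 gives $\|\widehat\nu-\nu\|_2\le C(2\|\widehat\Phi-\Phi_\Delta(\nu)\|+1/N)$. Take $J=\lceil N^{1/(2s+1)}\rceil$.

#### The lower bound

Fix a smooth symmetric $\nu_0\ge0$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Assume $M\ge\|\nu_0\|_{C^s}+1$. Fix a smooth real $\chi\ne0$, supported in $(0,1)$, bounded by $1$ and orthogonal to $1,x,x^2$. With $J$ as above, set
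$$\chi_j(x)=\chi\big(J(x+\tfrac12)-j+1\big),\qquad\nu_t=\nu_0+\sum_{j=1}^Jt_j\chi_j,\qquad t\in[-t_0,t_0]^J,$$
where $t_0=cJ^{-s}$. For small $c$, we have $\nu_t\in\mathcal S$ and $\nu_t\ge\frac12$ on $[-\frac12,\frac12]$.

By the series defining $P_{\nu_t,\Delta}$, its density is almost everywhere an entire function of $t$, and the series converges absolutely in $L_1$. Let $I(t)$ be the Fisher information matrix of one candle. We claim that
$$\operatorname{tr}I(t)\le C\Delta^{-1/2}.\tag{8}$$

Take signs $\varsigma\in\{-1,1\}^J$. There is $r\in(0,\frac12]$, independent of $t,J,\varsigma$, such that $\nu_{t+z\varsigma}$ is an $\varepsilon$-perturbation of $\mathcal E_{3M}$ for all complex $|z|\le r$. Expand its candle density as $\sum_iz^ip^{(i)}$. The Brownian law in (6) does not depend on $z$. Cauchy's inequalities therefore give
$$\|p^{(i)}\|_1\le Cr^{-i}\Delta^{-1/2},\qquad i\ge1.$$
Thus $D=\sum_{i\ge2}|p^{(i)}|(r/2)^{i-2}$ has integral at most $C\Delta^{-1/2}$.

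For real $|z|\le r/2$ the density is nonnegative, so $p^{(0)}+zp^{(1)}+z^2D\ge0$. Following the idea of Glaeser's inequality [9], take $z=-p^{(1)}/(2D+2|p^{(1)}|/r)$ wherever $p^{(1)}\ne0$. This gives
$$(p^{(1)})^2\le p^{(0)}\big(4D+4|p^{(1)}|/r\big).$$
Dividing by $p^{(0)}$ and integrating yields $\varsigma^\top I(t)\varsigma\le C\Delta^{-1/2}$. Averaging over $\varsigma$ proves (8).

Give the $t_j$ independent priors with density $t_0^{-1}\cos^2(\pi t_j/2t_0)$. The van Trees inequality [8] states that any estimator satisfies
$$\mathbb E(\widehat t_j-t_j)^2\ge\big(n\,\mathbb EI_{jj}(t)+\pi^2/t_0^2\big)^{-1}.$$
Project $\widehat\nu-\nu_0$ on the orthogonal functions $\chi_j$ and sum over $j$. By convexity and (8),
$$\sup_{\nu\in\mathcal S}\mathbb E_\nu\|\widehat\nu-\nu\|_2^2\ge\frac{\|\chi\|_2^2}J\cdot\frac{J^2}{CN+\pi^2J/t_0^2}\ge cN^{-2s/(2s+1)}.\qquad\square$$

## Appendix

Write $g^*(z)=\int e^{zx}g(dx)$. On $\mathcal E_M$ we have
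$$1-\operatorname{Re}f^*(iu)\ge c\,(u^2\wedge1).\tag{9}$$
Indeed, $f\le M^2$, and $f$ gives mass at least $3/4$ to a fixed bounded interval. The part of this interval where $1-\cos ux\le t^2(u^2\wedge1)$ has length $O(t)$, uniformly in $u\ne0$. It therefore has mass at most $1/4$ for small $t$. In particular $\sigma$, like $\lambda$, is bounded above and away from zero on $\mathcal E_M$.

### Proof of Lemma 2

Let $\nu$ be an $\varepsilon$-perturbation, with $\varepsilon\le1$. Put $k=\nu/(q+\lambda)$ and $\rho=\sqrt{2q}/\sigma$, with $\operatorname{Re}\rho\ge0$. All $O$ terms are uniform in $\nu$, $q$ and $R$.

#### Factorization near $q=0$

**Lemma 4.** *There are $q_0,\varepsilon>0$ and $0<\theta\le1/(4M)$ such that, for $|q|\le q_0$, there exist numbers $\rho_\pm=\rho+O(|\rho|^2)$ with $|\rho_\pm|\le\theta/4$, and measures $a_\pm=\delta+O(e^{-\theta x})dx$ on $[0,\infty)$, satisfying*
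$$\delta-k=a_+\star\check a_-,\qquad a_\pm^*(z)=(\rho_\pm-z)\big(\mu_\pm+O(|\rho|+|z|)\big)\quad(|z|\le\theta/4).\tag{10}$$
*The convolution inverse of $a_\pm$ on $[0,\infty)$ is $W_\pm=\delta+(c_\pm e^{-\rho_\pm x}+r_\pm(x))dx$, where*
$$c_\pm=\mu_\pm^{-1}+O(|\rho|),\qquad r_\pm(x)=O(e^{-\theta x}),\qquad r_\pm=r^0_\pm+O(|\rho|).\tag{11}$$
*Here $r_\pm^0$ is the value at $q=0$. The complex numbers $\mu_\pm$ do not depend on $q$, and satisfy $c\le|\mu_\pm|\le C$ and $\mu_+\mu_-=\sigma^2/(2\lambda)$. Reflecting $\nu$ exchanges the two signs.*

We check at the end of the proof of Lemma 2 that for $\nu\in\mathcal E_M$ the $\mu_\pm$ are the ladder means.

*Proof.* Near zero, $\nu^*(z)-\lambda=\frac{\sigma^2}2\phi(z)^2$ with $\phi(z)=z+O(z^2)$ holomorphic. Set $\rho_+=\phi^{-1}(\rho)$ and $\rho_-=-\phi^{-1}(-\rho)$. Then $1-k^*$ vanishes at $\rho_+$ and at $-\rho_-$, with a double zero if $q=0$.

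Let $\mathcal A_\vartheta$ be the space of measures $c\delta+g(x)dx$ with norm $|c|+\operatorname{ess\,sup}e^{\vartheta|x|}|g(x)|$. For $|t|\le\vartheta/2$ define
$$D_tg(x)=\mathbf 1_{x<0}\int_{(-\infty,x]}e^{t(y-x)}g(dy)-\mathbf 1_{x>0}\int_{(x,\infty)}e^{t(y-x)}g(dy).$$
This operator is bounded on $\mathcal A_\vartheta$ and Lipschitz in $t$, and $(D_tg)^*(z)=(g^*(z)-g^*(t))/(t-z)$. Therefore
$$m=\big(\mathrm{Id}+(1-\rho_+)D_{\rho_+}\big)\big(\mathrm{Id}-(1-\rho_-)D_{-\rho_-}\big)(\delta-k)$$
is bounded in $\mathcal A_{1/M}$, has a unit atom at zero, and satisfies
$$m^*(z)=\frac{(1-k^*(z))(1-z^2)}{(\rho_+-z)(\rho_-+z)}.$$
In $\mathcal A_{1/M}$, $m$ is within $O(|\rho|)$ of its value $m^0$ at $q=0$. In turn, $m^0$ is within $O(\varepsilon)$ of the corresponding measure for $\nu_0$. The transform of this last measure at $iu$ is $(1+u^{-2})(1-\nu_0^*(iu)/\lambda)$, whose real part is at least $c$ by (9). The derivative of $m^*$ is bounded on $|\operatorname{Re}z|\le1/(2M)$. So for $\theta,q_0,\varepsilon$ small enough, $\operatorname{Re}m^*\ge c/2$ on $|\operatorname{Re}z|\le2\theta$.

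On this strip, $\log m^*-(m^*-1)=O(|m^*-1|^2)$. This function tends to zero at infinity, and it has bounded integrals on vertical lines by Plancherel's theorem. Fourier inversion and a shift of contour show that $\log m^*=\ell^*$ with $|\ell(x)|\le Ce^{-2\theta|x|}$. The same function differs from its value at $q=0$ by
$$O\Big(|m^*-m^{0*}|\big(|m^*-1|+|m^{0*}-1|\big)\Big).$$
The same argument, with the Cauchy–Schwarz inequality, gives $|\ell-\ell^0|(x)\le C|\rho|e^{-2\theta|x|}$.

Let $m_+$ and $\check m_-$ be the convolution exponentials of $\ell\mathbf 1_{x>0}$ and $\ell\mathbf 1_{x<0}$. The norm of $\mathcal A_\theta$ becomes submultiplicative when $\int e^{\theta|x|}|g|$ is added to it. Hence $m_\pm$ and $m_\pm^{-1}$ are bounded in $\mathcal A_\theta$, and lie within $O(|\rho|)$ of their values at $q=0$. Set
$$a_\pm=m_\pm\star\big(\delta-(1-\rho_\pm)e^{-x}\mathbf 1_{x>0}\big),\qquad\mu_\pm=m_\pm^{0*}(0).$$
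Then $a^*_\pm(z)=m_\pm^*(z)(\rho_\pm-z)/(1-z)$, which gives (10). Also $\mu_+\mu_-=m^{0*}(0)=\sigma^2/(2\lambda)$. Finally $W_\pm=m_\pm^{-1}\star(\delta+(1-\rho_\pm)e^{-\rho_\pm x}\mathbf 1_{x>0})$, so (11) holds with
$$c_\pm=\frac{1-\rho_\pm}{m_\pm^*(\rho_\pm)},\qquad r_\pm=m_\pm^{-1}-\delta+(1-\rho_\pm)D_{\rho_\pm}m_\pm^{-1}.\qquad\square$$

We define $v_\pm(0)=\mu_\pm$, and $v_\pm(x)=1+\mu_\pm r^0_\pm(x)$ for $x>0$.

#### The equation on an interval

Consider bounded solutions $\gamma$ of
$$\gamma(x)=k(x)+\int_0^Rk(x-y)\gamma(y)dy,\qquad0\le x\le R.\tag{12}$$
Put $\Omega_R=\{q:\operatorname{Re}q\ge-\sigma^2/(2R^2)\}$ and $\eta=|\rho|+1/R$.

**Lemma 5.** *Let $q_0$ be small enough and $R_0$ large enough. Let $R\ge R_0$, and let $q\in\Omega_R$ satisfy $0<|q|\le q_0$. Then every bounded solution of (12) satisfies*
$$\gamma(x)=\frac{v_+(x)}{\mu_+}\,\frac{\sinh\rho(R-x)}{\sinh\rho R}+O(\eta)\quad\text{a.e.},\qquad\gamma(R)=\frac{\mu_-}{\mu_+}\,\frac\rho{\sinh\rho R}+O\big(\eta^2e^{-|\rho|R/2}\big).$$

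*Proof. Elementary bounds.* Set
$$w(x)=\frac{e^{\rho_+x}-e^{-\rho_-x}}{\rho_++\rho_-},\qquad Q(x)=\frac{w(R-x)}{w(R)}.$$
In this paragraph, $R>0$ and $q\in\Omega_R\setminus\{0\}$ are arbitrary, and $\rho_\pm$ are any numbers with $|\rho_\pm-\rho|\le|\rho|/10$.

From $\operatorname{Re}(\rho^2R^2)\ge-1$ we get $\operatorname{Re}\rho R\ge(|\rho|R-1)/\sqrt2$, and so $\operatorname{Re}\rho_\pm R\ge0.6|\rho|R-1$. For $0\le x\le R$, the number $\zeta=(\rho_++\rho_-)x$ thus lies in the region $\operatorname{Re}\zeta\ge|\zeta|/2-2$. There $|1-e^{-\zeta}|\asymp|\zeta|/(1+|\zeta|)$, so $|w(x)|\asymp|e^{\rho_+x}|\,x/(1+|\rho|x)$. Using also $w'=e^{\rho_+x}-\rho_-w$, we obtain on $[0,R]$
$$|e^{-\rho_\pm x}|\le C,\qquad|w(R)|^{-1}\le C\eta e^{-|\rho|R/2},\qquad|Q|\le C,\qquad|Q'|\le C\eta.\tag{13}$$

From now on $\rho_\pm$ are those of Lemma 4. They satisfy $|w(x)|\le|x|e^{\theta|x|/4}$ on $\mathbb R$. In particular $e^{-\theta R}\le C\eta/|w(R)|$.

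*The exit measures.* Let $\Gamma=\delta+\gamma\mathbf 1_{[0,R]}dx$. Equation (12) gives
$$a_+\star\check a_-\star\Gamma=F-E,\qquad F=\delta-\mathbf 1_{x<0}\,(k\star\Gamma),\qquad E=\mathbf 1_{x>R}\,(k\star\Gamma).\tag{14}$$
We use the finite norms $\|F\|=\int e^{\theta|x|/2}|F|(dx)$ and $\|E\|=\int_0^\infty e^{\theta y/2}|E(R+y)|dy$. By (10), $F^*$ and $E^*$ agree at $\rho_+$ and at $-\rho_-$. Set
$$\beta_+=e^{-\rho_+R}F^*(\rho_+)=\int_0^\infty e^{\rho_+y}E(R+y)dy,\qquad\beta_-=\int_0^\infty e^{-\rho_-y}E(R+y)dy.$$

Convolve (14) with $W_+$, and separately with $\check W_-$. All convolutions converge absolutely because $|\rho_\pm|\le\theta/4$. The measure $\check a_-\star\Gamma$ vanishes on $(R,\infty)$, and $a_+\star\Gamma$ vanishes on $(-\infty,0)$. Consequently
$$E=a_+\star\big[\mathbf 1_{x>R}(W_+\star F)\big],\qquad F=\check a_-+\check a_-\star\big[\mathbf 1_{x<0}(\check W_-\star E)\big],\tag{15}$$
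$$\Gamma=W_+-W_+\star\big[\mathbf 1_{x>0}(\check W_-\star E)\big].\tag{16}$$
By (11),
$$\begin{aligned}W_+\star F(x)&=c_+\beta_+e^{-\rho_+(x-R)}+O\big(e^{-\theta x}\|F\|\big),&&x>R,\\ \check W_-\star E(x)&=c_-\beta_-e^{-\rho_-(R-x)}+O\big(e^{-\theta(R-x)}\|E\|\big),&&x<R.\end{aligned}\tag{17}$$
The functions $u_\pm(y)=\int_{[0,y]}e^{-\rho_\pm(y-t)}a_\pm(dt)$ are continuous on $[0,\infty)$ and equal $1$ at zero. They are $O(e^{-\theta y})$ because $a_\pm^*(\rho_\pm)=0$. Hence (15) and (17) give
$$E(R+y)=c_+\beta_+u_+(y)+O\big((1+y)e^{-\theta(R+y)}\|F\|\big),\qquad\|F-\check a_-\|\le C\|E\|.\tag{18}$$
For large $R_0$, it follows that $\|E\|\le C(|\beta_+|+e^{-\theta R})$.

*Computing $\beta_\pm$.* We have $\int w\,dF=\int w\,dE$. By (10),
$$\int w\,d\check a_-=\frac{a_-^*(-\rho_+)}{\rho_++\rho_-}=\mu_-+O(|\rho|).$$
The identity $w(R+y)=e^{\rho_+y}w(R)+e^{-\rho_-R}w(y)$ gives $\int w\,dE=\beta_+w(R)+O(\|E\|)$. Therefore
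$$\beta_+w(R)=\mu_-+O\big(|\rho|+|\beta_+|+e^{-\theta R}\big).$$
By (13), $|w(R)|$ is as large as we wish once $q_0$ is small and $R_0$ is large. Absorbing the term $|\beta_+|$ gives $|\beta_+|+\|E\|\le C/|w(R)|\le C\eta$, and then $\|F\|\le C$. Since $\beta_--\beta_+=O(|\rho|\,\|E\|)$, we obtain
$$\beta_\pm=\frac{\mu_-+O(\eta)}{w(R)}.\tag{19}$$

*Conclusion.* The integral in (12) is continuous in $x\in\mathbb R$, and $k=O(e^{-\theta R})$ on $[R,\infty)$. Letting $y\downarrow0$ in (18) thus gives
$$\gamma(R)=c_+\beta_++O(e^{-\theta R})=\frac{\mu_-/\mu_++O(\eta)}{w(R)}.$$
Next, (16) and (17) give, almost everywhere on $(0,R)$,
$$\gamma(x)=c_+e^{-\rho_+x}+r_+(x)-c_+c_-\beta_-\int_0^xe^{-\rho_+(x-y)-\rho_-(R-y)}dy+O(\|E\|).$$
The integral equals $e^{-\rho_+x}w(R)-w(R-x)$. By (11), (13) and (19),
$$\gamma=Q/\mu_++r_+^0+O(\eta)=v_+Q/\mu_++O(\eta),$$
where the last step uses $r_+^0(x)(1-Q(x))=O(\eta xe^{-\theta x})$.

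It remains to replace $\rho_\pm$ by $\rho$. The quantities $Q(x)$ and $1/w(R)$ are holomorphic in $(\rho_+,\rho_-)$ and satisfy (13) on the bidisc $|\rho_\pm-\rho|\le|\rho|/10$. The actual roots are within $O(|\rho|^2)$ of its center. By Cauchy's inequalities, the replacement costs $O(|\rho|)$ for $Q(x)$ and $O(|\rho|\eta e^{-|\rho|R/2})$ for $1/w(R)$. At the center, $w(x)=\sinh(\rho x)/\rho$. □

#### Completion of the proof of Lemma 2

*Part 1.* The right side of (4) is even in $\rho$, hence meromorphic in $q$. By (13) with $\rho_\pm=\rho$, it is holomorphic on $\Omega_R$ and bounded by $C\eta e^{-|\rho|R/2}$. Invert it along the line $\partial\Omega_R$, on which $|e^{q\Delta}|=e^{-\sigma^2\Delta/(2R^2)}$. By scaling,
$$\int_{\partial\Omega_R}\eta^je^{-|\rho|R/2}\,|dq|\le CR^{-j-2},\qquad j=1,2.\tag{20}$$
The case $j=1$ gives the bound on $g_\Delta$. Dominated convergence gives its continuity.

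*Part 2.* For large $\operatorname{Re}q$, the Laplace transform in time gives a path with $j$ jumps the weight $(q+\lambda)^{-1}k^{\otimes j}$. The solution $\gamma_R$ of (12) is then given by its Neumann series. Thus $\gamma_R(x)$ is the total weight, under products of $k$, of the nonempty paths from $0$ to $x$ that stay in $[0,R]$.

Cut a rising path at its minimum and at its maximum, which are unique outside a null set. There are three pieces.

- The middle piece goes from $0$ to $R$ within $[0,R]$.
- The first piece, read backwards from the minimum, goes from $0$ to $x$ within $[0,R]$, with reflected steps.
- The last piece, measured downwards from the maximum, goes from $0$ to $y$ within $[0,R]$, with reflected steps.

The first and last pieces may be empty. So $p_t^\uparrow$ exists, and
$$\int_0^\infty e^{-qt}p_t^\uparrow(R,x,y)\,dt=\frac{\gamma_R(R)\,\widetilde\gamma_R(x)\,\widetilde\gamma_R(y)}{q+\lambda}.\tag{21}$$
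Here $\widetilde\gamma_R$ solves (12) for $\check\nu$, and is redefined to be $1$ at $0$ to account for the empty piece.

Convolution with $\nu$ is a compact operator on $L_\infty[0,R]$. Hence (21) extends meromorphically to $q\ne-\lambda$, with values in $L_\infty(\omega^{\otimes2})$. We estimate it on $\Omega_R$, outside the discrete set where (12) or its reflected version fails to be uniquely solvable.

For $0<|q|\le q_0$, apply Lemma 5 to $\nu$ and $\check\nu$. At the atom, its first formula holds by the definition of $v_-(0)$. Since $\lambda\mu_+\mu_-=\sigma^2/2$, the expression (21) equals $v_-(x)v_-(y)$ times (4), up to $O(\eta^2e^{-|\rho|R/2})$.

For $|q|\ge q_0$, enlarge $R_0$ so that $|q+\lambda|^2\ge\lambda^2+q_0^2/2$ on this part of $\Omega_R$. For small $\theta_1>0$ and $\varepsilon$, we then have $\int e^{\theta_1|x|}|k(x)|dx\le1-c$. The Neumann series bounds $|\gamma_R(x)|$ and $|\widetilde\gamma_R(x)|$ by $Ce^{-\theta_1x}/|q+\lambda|$ for $x>0$. So (21) is $O(e^{-\theta_1R}|q+\lambda|^{-2})$.

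These bounds exclude poles of (21) in $\Omega_R$ and allow inversion along $\partial\Omega_R$. The part $|q|\le q_0$ contributes an error $O(\Xi_\Delta(R))$, by (20) with $j=2$. On the rest of the line, both (21) and (4) have absolute integral $O(e^{-cR})=O(R^{-4})$. This proves part 2 for rising paths. Reflection gives it for falling paths.

*Part 3.* The probability density $|\nu|/\|\nu\|_1$ is uniformly bounded. It therefore gives mass at least $1/4$ to one of $(c,\infty)$ and $(-\infty,-c)$. A walk with this step density thus stays in $[-R_0,R_0]$ for $j$ steps with probability at most $C(1-c')^j$, where $c'>0$ does not depend on $\varepsilon\le1$. The norm in question is then at most
$$C\exp\big(\Delta((1-c')\|\nu\|_1-\lambda)\big).$$
Since $\|\nu\|_1\le\lambda+2M\varepsilon$, a last reduction of $\varepsilon$ proves part 3.

*Identification.* Let $\nu\in\mathcal E_M$, take $q=R^{-2}$ and let $R\to\infty$. Then $\delta+\gamma_R\,dx$ increases to
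$$\sum_{j\ge0}\mathbb P(S_1,\dots,S_j\ge0,\ S_j\in\cdot),$$
which equals $U_+$ by the duality lemma ([6], XII.2). Lemma 5 gives $dU_+/d\omega=v_+/\mu_+$. Since $v_+\to1$ at infinity, the elementary renewal theorem identifies $\mu_+$ with the mean of $h_+$. The same argument applies to $v_-$. □

### Proof of Lemma 3

Let $\mathcal L$ be the Banach algebra of bounded Lipschitz maps from $(\mathcal S,\|\cdot\|_2)$ to $\mathcal B$, normed by the supremum plus the Lipschitz constant. We show that both components of $\Phi_\Delta$ converge in $\mathcal L$, and then that the limit has a Lipschitz inverse.

*A clock that does not depend on $\nu$.* Put $\Lambda=4M$ and $\varpi=1-\lambda/\Lambda\in[\frac12,1-c]$. Realize $X$ as a walk $(S'_j)$ with step law $\varpi\delta+\nu/\Lambda$, run by a Poisson clock of rate $\Lambda$. The characteristic function $\varphi$ of a step satisfies
$$|\varphi(u)|^2\le1-2\varpi(1-\varpi)\big(1-\operatorname{Re}f^*(iu)\big).$$
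Hence $|\varphi(u)|\le e^{-c(u^2\wedge1)}$ by (9). We claim that
$$e_j(\nu)=\mathbb P\big(S'_j\vee0\in\cdot\big)\big|_{[0,1]}-\tfrac12\delta\qquad\text{satisfies}\qquad\|e_j\|_{\mathcal L}\le Cj^{-1/2}.\tag{22}$$

The density of $e_j$ is the restriction of the inverse Fourier transform of $\varphi^j-\varpi^j$. By the inversion formula, its atom is
$$\frac{\varpi^j}2-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi^j(u)}u\,du.$$
Let $\partial$ denote differentiation along a segment of $\mathcal S$ at unit $L_2$ speed. The terms $\varpi^j$ and $\partial\varpi^j$ are exponentially small.

For $|u|\le1$, centering gives $|\partial\varphi|\le Cu^2$ and $|\operatorname{Im}\varphi|+|\operatorname{Im}\partial\varphi|\le C|u|^3$. With $|\operatorname{Im}\varphi^j|\le j|\varphi|^{j-1}|\operatorname{Im}\varphi|$, this yields
$$|\varphi^j|+|\partial\varphi^j|+\frac{|\operatorname{Im}\varphi^j|+|\operatorname{Im}\partial\varphi^j|}{|u|}\le C(1+ju^2)^2e^{-cju^2},$$
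whose integral is $O(j^{-1/2})$.

For $|u|>1$, write $\varphi^j-\varpi^j=\Lambda^{-1}\nu^*(iu)\sum_{l<j}\varphi^l\varpi^{j-1-l}$. This function and its derivative $\partial$ have $L_2(|u|>1)$ norm $O(j^2e^{-cj})$. Plancherel's theorem handles its contribution to the density, and the Cauchy–Schwarz inequality its contribution to the atom. This proves (22).

*Convergence.* Let $A_j\in\mathcal B$ be the law of $\max_{0\le l\le j}S'_l$, restricted to $[0,1]$. Spitzer's identity [18] reads, for $|z|<1$,
$$\sum_{j\ge0}z^jA_j=\exp\Big(\sum_{j\ge1}\frac{z^j}j\big(\tfrac12\delta+e_j\big)\Big)=(1-z)^{-1/2}\sum_{j\ge0}z^jd_j,$$
where $\sum z^jd_j=\exp(\sum z^je_j/j)$. Sequences in $\mathcal L$ that are $O((1+j)^{-3/2})$ form a Banach algebra under convolution. So (22) gives $\|d_j\|_{\mathcal L}\le C(1+j)^{-3/2}$.

The coefficients of $(1-z)^{-1/2}$ are the numbers $b_j\sim(\pi j)^{-1/2}$ of Section 5.1. Thus
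$$\sqrt j\,A_j=\sqrt j\sum_{l\le j}b_{j-l}\,d_l\to\pi^{-1/2}\sum_{l\ge0}d_l\qquad\text{in }\mathcal L .$$
Here the terms $l\le j/2$ converge by domination, and the others add up to $O(j^{-1/2})$.

Now replace $j$ by a Poisson variable $K$ of mean $\Lambda\Delta$, whose law does not depend on $\nu$. The variable $\sqrt{\Delta/(1+K)}$ tends to $\Lambda^{-1/2}$ in probability and is bounded in $L_2$. Hence the first component of $\Phi_\Delta$ converges in $\mathcal L$, and so does the second by reflection. By Lemma 1, the limit is $\Phi_\infty(\nu)=\kappa\,(V_+,V_-)|_{[0,1]}$.

*Inversion of the limit.* The two atoms $\kappa\mu_\pm$ of $\Phi_\infty$ are bounded, and their product is $1/(\pi\lambda)$. They are therefore bounded away from zero. So $\lambda$ and $U_\pm|_{[0,1]}$ are Lipschitz functions of $\Phi_\infty(\nu)$.

Let primes refer to $\nu'$. The ladder laws are supported in $[0,1]$, and
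$$h_\pm-h'_\pm=(\delta-h_\pm)\star(\delta-h'_\pm)\star(U_\pm-U'_\pm).$$
Young's inequality gives $\|h_\pm-h_\pm'\|_2\le4\|U_\pm-U_\pm'\|_{\mathcal B}$. By (2), $\|f-f'\|_2\le2\sum_\pm\|h_\pm-h'_\pm\|_2$. Altogether,
$$\|\nu-\nu'\|_2\le C\|\Phi_\infty(\nu)-\Phi_\infty(\nu')\|.$$
The Lipschitz constant of $\Phi_\Delta-\Phi_\infty$ tends to zero. For large $\Delta$, the same inequality therefore holds for $\Phi_\Delta$, with $2C$ in place of $C$. □
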